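# Rigid alignment of projection images preserves heterogeneity in sliced Wasserstein distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tomographic images of two conformations are usually compared after rigid alignment. We ask how much of the three-dimensional difference can be lost when every view is aligned separately. For every reference volume, with no smoothness or genericity assumption, we show that the root mean square residual of sliced 2-Wasserstein alignment is at least a fixed fraction of the three-dimensional sliced Wasserstein distance, up to translation and inversion. The fraction necessarily depends on the reference, but a Hölder bound holds uniformly over all volumes. If the viewing direction is optimized as well, no uniform Hölder bound holds.

## 1 Introduction

In cryogenic electron microscopy (cryo-EM), a basic way to decide whether two images taken from the same direction show the same conformation is to align them and measure what remains. Shi, Singer and Verbeke [1] showed that this can be done in the sliced 2-Wasserstein distance [2] at the same asymptotic cost as Euclidean alignment. They also proved that the distance grows at most linearly under a shift or a change of viewing direction.

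To detect heterogeneity, one needs a guarantee in the other direction: different volumes should leave a residual. This is not automatic. Each view receives its own rotation, so alignment fits an arbitrary, possibly discontinuous, function on the sphere of viewing directions. These infinitely many parameters need not come from any motion of the molecule, and they might absorb a real conformational change.

In this work, we show that a fixed fraction of any such change survives, and we identify the limits of this statement. Section 1.1 defines the problem and Section 1.2 reviews earlier work. Section 2 turns the problem into one about functions on the sphere. The stability theorems are stated in Section 3, and Section 4 gives two families of examples. Section 5 lists what remains open. The proofs are in the Appendix.

### 1.1 Problem setup

A *volume* is a Borel probability measure on the closed unit ball of $\mathbb R^3$. Let $\sigma$ be the uniform probability measure on $\mathbb S^2$. For a viewing direction $a\in\mathbb S^2$, the image $\Pi_aZ$ is the orthogonal projection of $Z$ onto $a^\perp$. We write $\Gamma_a=\mathbb S^2\cap a^\perp$. Rotation by the angle $\alpha$ about $a$ is denoted by $R_{a,\alpha}$, and translation by $s$ is denoted by $T_s$.

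Let $P_u$ be the push-forward under $x\mapsto\langle u,x\rangle$. The squared sliced Wasserstein distance $d_{SW_2}^2(f,g)$ is the average of $d_{W_2}^2(P_uf,P_ug)$. The average is over $u\in\Gamma_a$ for images in $a^\perp$, and over $u\in\mathbb S^2$ for volumes.

The *alignment residual* of two volumes $Z$ and $Y$ is
$$
D(Z,Y)=\left(\int_{\mathbb S^2}\ \min_{s\in a^\perp,\ \alpha}\ d_{SW_2}^2\big(\Pi_aZ,\ T_sR_{a,\alpha}\Pi_aY\big)\,d\sigma(a)\right)^{1/2}. \tag{1}
$$
The inner minimum is the rigid alignment problem of [1].

The residual does not change if $Y$ is translated. It also does not change if $Y$ is replaced by its image $\check Y$ under $x\mapsto-x$, since this turns every view by $\pi$. The three-dimensional quantity that we can hope to control is therefore
$$
\Delta(Z,Y)=\min_{s\in\mathbb R^3}\ \min\big\{d_{SW_2}(Z,T_sY),\ d_{SW_2}(Z,T_s\check Y)\big\}. \tag{2}
$$
We will see that $D\le\Delta$. Our goal is to bound $\Delta$ in terms of $D$.

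### 1.2 Related works

Upper bounds for transport and related distances under deformations and changes of view appear in [1, 3, 4, 5]. Bounds on the distance between two measures in terms of their projections are given in [6, 7]. There the projections are compared in a common frame, without alignment.

The equation $D=0$ has a classical counterpart in geometric tomography. Golubyatnikov proved uniqueness theorems for convex bodies with congruent projections under asymmetry assumptions [8], and studied related stability questions [9]. The closest result to ours is Ryabogin's theorem [10]; see also Mackey [11]. It states that two continuous functions on $\mathbb S^2$ that agree on every great circle, after a rotation of that circle, are equal up to the antipodal map. We know of no quantitative form of this theorem that allows symmetric views.

Two ideas in our proof come from this literature: applying the Funk transform to even expressions in the unknown functions, and treating rational angles separately. Fourier modes on great circles were recently used in [12] to study bodies whose projections are all rotationally symmetric.

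When the viewing directions are unknown, Panaretos [13] showed that the law of a uniformly oriented projection identifies a bounded, compactly supported density up to congruence. Ambiguities caused by non-uniform viewing distributions are described in [14]. Our second example concerns the stability of the uniform case.

## 2 This work

We view a volume as a Lipschitz map from the sphere to a Hilbert space. An image is then the restriction of this map to a great circle, and alignment rotates each circle independently. We prove a linear stability estimate for this problem.

### 2.1 Contributions of our work

- For every volume $Z$, we prove that $\Delta(Z,Y)\le C_Z\,D(Z,Y)$ for all $Y$. The constant is polynomial in the inverse of one explicit asymmetry parameter. The same proof gives Ryabogin's theorem a linear rate for Lipschitz functions.
- We prove a Hölder bound with an absolute constant, and show that the linear bound cannot be made uniform.
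- We construct volumes that are polynomially far from congruent, although their image distributions are closer than any power of that distance.

### 2.2 Reduction to the sphere

We use the standard quantile representation of sliced distances [15, 1, 5]. Let $m_Z$ be the centroid of $Z$, and let $F_Z(u)\in L^2(0,1)$ be the quantile function of $P_uT_{-m_Z}Z$. In one dimension, $d_{W_2}$ is the $L^2$ distance between quantile functions. Since $F_Z(u)$ has mean zero,
$$
d_{W_2}^2(P_uZ,P_uY)=|F_Z(u)-F_Y(u)|^2+\langle u,m_Z-m_Y\rangle^2. \tag{3}
$$
Moreover, $\int|x-m_Z|^2\,dZ\le1$. Hence $|F_Z(u)|\le1$ and
$$
|F_Z(u)-F_Z(v)|^2\le\int\langle u-v,x-m_Z\rangle^2\,dZ(x)\le|u-v|^2 .
$$

We call a map from $\mathbb S^2$ to a real Hilbert space *admissible* if it is bounded by $1$ and is $1$-Lipschitz for the geodesic distance. Thus $F=F_Z$ and $G=F_Y$ are admissible.

Let $\|\cdot\|$ be the norm of $L^2(\sigma)$, and let $\|\cdot\|_a$ be the $L^2$ norm for normalized arc length on $\Gamma_a$. By (3), the best translations in (1) and (2) match the centroids. Therefore
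$$
D^2=\int_{\mathbb S^2}\min_\alpha\|G-F\circ R_{a,\alpha}\|_a^2\,d\sigma(a),\qquad
\Delta=\min_\pm\|G(\pm\,\cdot)-F\|. \tag{4}
$$
We take (4) as the definition of $D$ and $\Delta$ for any admissible pair. Since $\int\|h\|_a^2\,d\sigma(a)=\|h\|^2$, the choices $\alpha\equiv0$ and $\alpha\equiv\pi$ give $D\le\Delta$.

## 3 Theory on the heterogeneity that survives alignment

The constant in our first theorem depends on the reference only through
$$
\kappa=
\begin{cases}
\frac12\max_u|F(u)-F(-u)| & \text{if } F \text{ is not even},\\[2pt]
\frac12\max_{u,v}|F(u)-F(v)| & \text{if } F \text{ is even}.
\end{cases}
$$
For a centered volume, the first expression is half the max-sliced Wasserstein distance between $Z$ and $\check Z$. The second measures the anisotropy of a centrally symmetric volume. We always have $0\le\kappa\le1$. If $\kappa=0$, then $F$ is constant, $Z$ is spherically symmetric, and (4) gives $D=\Delta$.

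**Theorem 3.1 (Linear stability at every reference).** *There are absolute constants $c,C>0$ with the following property. Let $Z$ be any volume with $\kappa>0$. Then every volume $Y$ satisfies*
$$
D(Z,Y)\le\Delta(Z,Y)\le C\kappa^{-79}\,D(Z,Y).
$$
*If $D(Z,Y)\le c\,\kappa^{79}$, then*
$$
\Delta(Z,Y)\le C\kappa^{-3}\,D(Z,Y).
$$
*The same bounds hold for every admissible pair $F,G$.*

The linear order is optimal because $D\le\Delta$. The volumes may be atomic or singular, and they may have infinitely many rotationally symmetric views. The second bound covers every sufficiently small conformational change, at any spatial frequency.

**Theorem 3.2 (Uniform stability).** *There is an absolute constant $C$ such that all pairs of volumes, and all admissible pairs, satisfy*
$$
\Delta\le C\,D^{1/21}.
$$
*If $Z$ is centrally symmetric, or more generally if $F$ is even, then $\Delta\le C\,D^{2/3}$.*

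Both theorems are proved in Appendix A. The main argument has three steps.

1. On a sufficiently large family of views, the optimal angles can be rounded to rational multiples of $\pi$ with denominator $O(1/\kappa)$. The cost is linear in $D$.
2. Averaging over pairs of points at a fixed angular distance is smoothing. This forces most rounded angles to be zero.
3. The error could still concentrate on the remaining views. A telescoping identity along the finite orbits of the rounded rotations rules this out.

**Remark.** The support function of a convex body in the unit ball is admissible, and its restriction to $\Gamma_a$ is the support function of the projected body. Both theorems therefore apply to convex bodies whose projections nearly agree after rotations about the origin. Some regularity is necessary: the functions $F(u)=\operatorname{sign}u_1$ and $G(u)=\operatorname{sign}u_2$ have $D=0$ and $\Delta>0$. In the sliced Wasserstein setting, every volume has the required regularity.

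Table 1 summarizes these bounds together with the examples of the next section.

**Table 1.** Control of the 3-D distance by the residual, according to the parameters optimized in each view.

| Optimized parameters | Bound on the 3-D distance | Remarks |
|---|---|---|
| Shift | Equal to the residual, modulo translation | Equation (3) |
| Shift and rotation, fixed $Z$ | $\Delta\le C_ZD$ | Theorem 3.1; optimal order |
| Shift and rotation, all $Z$ | $\Delta\le CD^{1/21}$ | Theorems 3.2 and 4.1; no exponent above $4/5$ |
| Shift, rotation and viewing direction, all $Z$ | No Hölder bound, modulo congruence | Theorem 4.2 |

## 4 Examples

Both examples add localized plane waves of frequency $k$ to the uniform measure on the ball. Their densities are bounded independently of $k$. The proofs are in Appendix B.

### 4.1 Dependence on the reference

**Theorem 4.1 (No uniform linear bound).** *For all large $k$ there are volumes $Z_k,Y_k$ with*
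$$
\Delta(Z_k,Y_k)\ge c\,k^{-2},\qquad D(Z_k,Y_k)\le C\,k^{-5/2},
$$
*where $c,C>0$ do not depend on $k$. In particular, the exponent $1/21$ in Theorem 3.2 cannot be replaced by a number above $4/5$.*

The two volumes differ in the relative sign of two odd waves. Few views see both waves, and in the other views a turn by $0$ or $\pi$ repairs the sign. Changing the sign of a separated component is a familiar source of instability in phase retrieval; see, for example, [16].

### 4.2 Optimizing the viewing direction

Let $\mathcal L_Z$ be the law of the image $\Pi_{e_3}(QZ)$, where $Q$ is uniform on $SO(3)$. Let $\mathcal M(Z,Y)$ be the 2-Wasserstein distance between $\mathcal L_Z$ and $\mathcal L_Y$, with ground metric $d_{SW_2}$. It bounds from above the root mean square residual of projection matching, in which each image of $Z$ is compared with the closest image of $Y$.

**Theorem 4.2 (No Hölder bound for unknown views).** *For all large $k$ there are volumes $Z_k^+,Z_k^-$ with*
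$$
\min_{Q\in O(3),\ s\in\mathbb R^3}d_{SW_2}(Z_k^+,T_sQZ_k^-)\ge c\,k^{-2},\qquad
\mathcal M(Z_k^+,Z_k^-)\le C_N\,k^{-N}\quad\text{for every }N,
$$
*where $c>0$ and $C_N$ do not depend on $k$.*

Here each volume carries three waves, and no view sees more than two of them. The images therefore record only the pairwise angles between the three wave axes. These angles do not determine the axes up to congruence, as is classical in the theory of equiangular lines [17].

## 5 Discussion

The results of [1] show that the aligned sliced Wasserstein distance tolerates small geometric changes. Theorem 3.1 shows that, on average over views, it also registers every change of the volume to first order. This supports the use of alignment residuals as a measure of heterogeneity once viewing directions have been assigned. The residual in a single view is a $2$-Lipschitz function of $a$, so $O(h^{-2})$ pairwise alignments determine $D$ within $O(h)$.

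Several questions remain. We do not expect the powers of $\kappa$ to be sharp, and we locate the best uniform Hölder exponent only within $[1/21,\,4/5]$. Our model has no noise or contrast transfer function. We also do not treat in-plane reflections, orders $p\ne2$, or the ramp-filtered distance of [1].

## Appendix A. Proof of Theorems 3.1 and 3.2

### A.1 Preliminaries and notation

Throughout this appendix, $F$ and $G$ are admissible. The letters $c,C$ denote positive absolute constants that may change from line to line. Put
$$
d(a)=\min_\alpha\|G-F\circ R_{a,\alpha}\|_a ,
$$
so that $\int d^2\,d\sigma=D^2$. Let $\alpha(a)$ be the least minimizer in $[0,2\pi]$, which is a Borel function of $a$.

Subscripts $e$ and $o$ denote even and odd parts under $u\mapsto-u$. These parts are orthogonal on each great circle, and taking them commutes with rotations. We write $\langle\cdot,\cdot\rangle_a$ for the inner product associated with $\|\cdot\|_a$, and $\widehat h_a(m)$ for the $m$th Fourier coefficient of $h$ on $\Gamma_a$. The modulus of this coefficient does not depend on the starting point on the circle.

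If $a$ is uniform on $\mathbb S^2$ and $u$ is uniform on $\Gamma_a$, then $u$ is uniform on $\mathbb S^2$ and, given $u$, the direction $a$ is uniform on $\Gamma_u$. In particular, $R_{a,\beta}u$ is then uniform on the circle $\{v:\langle u,v\rangle=\cos\beta\}$. For bounded Borel functions $h$ and $h'$, the Funk–Hecke formula gives
$$
\int\langle h,h'\circ R_{a,\beta}\rangle_a\,d\sigma(a)=\sum_{\ell\ge0}L_\ell(\cos\beta)\,\langle h_\ell,h'_\ell\rangle. \tag{5}
$$
Here $h_\ell$ is the spherical harmonic component of degree $\ell$, and $L_\ell$ is the Legendre polynomial.

We use two classical facts [18, §4.9 and Theorem 7.3.3]:
$$
L_\ell(\cos\beta)=\sum_{j=0}^{\ell}b_jb_{\ell-j}\,e^{i(\ell-2j)\beta},\qquad b_j=4^{-j}\binom{2j}{j}\asymp(1+j)^{-1/2}, \tag{6}
$$
$$
|L_\ell(\cos\beta)|\le C\big((1+\ell)\,|\sin\beta|\big)^{-1/2}. \tag{7}
$$

### A.2 Two estimates on great circles

The first estimate says that the means of an even function over great circles control all of its low Fourier modes.

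**Lemma A.1 (Means control low modes).** *Let $h$ be continuous and even, with values in a Hilbert space. For every integer $M\ge1$,*
$$
\int\sum_{|n|\le M}|\widehat h_a(2n)|^2\,d\sigma(a)\le CM\int|\widehat h_a(0)|^2\,d\sigma(a).
$$

*Proof.* By summing over coordinates, we may assume that $h$ is scalar. We have
$$
\langle h,h\circ R_{a,\beta}\rangle_a=\sum_me^{im\beta}|\widehat h_a(m)|^2 .
$$
Comparing Fourier coefficients in $\beta$ in (5), and using (6), gives
$$
\int|\widehat h_a(2n)|^2\,d\sigma(a)=\sum_{j\ge|n|}b_{j+n}b_{j-n}\|h_{2j}\|^2 .
$$
It remains to bound the sum of $b_{j+n}b_{j-n}$ over $|n|\le\min(M,j)$ by $CMb_j^2$. If $j\ge2M$, each term is at most $Cb_j^2$. If $j<2M$, the sum is at most $L_{2j}(1)=1\le CMb_j^2$. ∎

Let $\mathcal B_M\subset\mathbb R/2\pi\mathbb Z$ consist of the angles $\pi j/n$, with $j\in\mathbb Z$ and $1\le n\le M$, that are not multiples of $\pi$. For bounded Borel functions $h,h'\ge0$, define
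$$
\Lambda_M(h,h')=\sum_{\beta\in\mathcal B_M}\int\langle h,h'\circ R_{a,\beta}\rangle_a\,d\sigma(a).
$$

**Lemma A.2 (Smoothing at fixed angles).** $\Lambda_M(h,h')\le CM^2\,\|h\|_{L^{8/5}}\|h'\|_{L^{8/5}}$.

*Proof.* By (5), (7) and Cauchy–Schwarz, the term with angle $\beta$ is at most
$$
C|\sin\beta|^{-1/2}\,\|h\|_{H^{-1/4}}\|h'\|_{H^{-1/4}} .
$$
The Sobolev embedding $H^{1/4}(\mathbb S^2)\subset L^{8/3}(\mathbb S^2)$ gives $L^{8/5}\subset H^{-1/4}$ by duality. Finally,
$$
\sum_{\beta\in\mathcal B_M}|\sin\beta|^{-1/2}\le2\sum_{n\le M}\sum_{j=1}^{n-1}\big(\sin\tfrac{\pi j}{n}\big)^{-1/2}\le C\sum_{n\le M}n\le CM^2. \qquad ∎
$$

### A.3 Reduction to a scalar function

In Sections A.3–A.6 we assume that $\kappa>0$. We construct even, $1$-Lipschitz, real functions $\psi,\tilde\psi$ and a closed set $E\subset\mathbb S^2$ of views.

**If $F$ is not even,** choose $u_0$ with $|F_o(u_0)|=\kappa$. Put
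$$
\mathbf e=F_o(u_0)/\kappa,\qquad \omega=\langle F_o,\mathbf e\rangle,\qquad \tilde\omega=\langle G_o,\mathbf e\rangle .
$$
Replacing $G$ by $G(-\,\cdot)$ changes neither $D$ nor $\Delta$, so we may assume that $\tilde\omega(u_0)\ge0$. Set $\psi=|\omega|$ and $\tilde\psi=|\tilde\omega|$. Let $E$ consist of the $a$ for which $\Gamma_a$ passes within distance $\kappa/4$ of $u_0$.

Each such circle contains a point at which $\omega\ge3\kappa/4$ and $\omega+\tilde\omega\ge\kappa/2$. By the Lipschitz bounds, both functions are at least $\kappa/4$ on an arc of length $\kappa/4$. Hence
$$
\|\omega\|_a\ge c\kappa^{3/2},\qquad\|\omega+\tilde\omega\|_a\ge c\kappa^{3/2}\qquad(a\in E). \tag{8}
$$

**If $F$ is even,** choose $u_0,u_1$ with $|F(u_0)-F(u_1)|=2\kappa$, and let $\mathbf e$ be the unit vector along $F(u_0)-F(u_1)$. Set $\psi=\langle F,\mathbf e\rangle$ and $\tilde\psi=\langle G_e,\mathbf e\rangle$. Let $E$ consist of the $a$ for which the oscillation $\max_{\Gamma_a}\psi-\min_{\Gamma_a}\psi$ is at least $3\kappa/4$.

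**Lemma A.3 (Properties of the scalar reduction).** *In both cases:*

1. *$\|\tilde\psi-\psi\circ R_{a,\beta}\|_a\le\|G-F\circ R_{a,\beta}\|_a$ for all $a$ and $\beta$.*
2. *The oscillation of $\psi$ on $\Gamma_a$ is at least $3\kappa/4$ for all $a\in E$.*
3. *Every continuous $h$ satisfies $\displaystyle\int_E\|h\|_a^2\,d\sigma(a)\ge\frac{\kappa}{2\pi}\|h\|^2$.*

*Proof.* Taking even or odd parts, pairing with $\mathbf e$, and taking absolute values are all contractions on $L^2(\Gamma_a)$. This proves part 1.

Part 2 holds by definition in the even case. In the other case, $\omega$ reaches $3\kappa/4$ on $\Gamma_a$. Being odd and continuous, it also vanishes somewhere on $\Gamma_a$.

For part 3, it suffices to show that $E$ contains a fraction $\kappa/(2\pi)$ of every circle $\Gamma_u$. Fix $u$ and a unit vector $v$. Along $a\in\Gamma_u$ we can write $\langle a,v\rangle=\lambda\sin\theta$, where $\theta$ is arc length and $|\lambda|\le1$. Thus $|\langle a,v\rangle|\le\sin(\kappa/4)$ on a fraction at least $\kappa/(2\pi)$ of $\Gamma_u$. For these $a$, the circle $\Gamma_a$ contains $u$ and passes within $\kappa/4$ of $v$.

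If $F$ is not even, take $v=u_0$. If $F$ is even, take $v\in\{u_0,u_1\}$ with $|\psi(v)-\psi(u)|\ge\kappa$. In either case, these $a$ belong to $E$. ∎

### A.4 Rounding the alignment angles

**Proposition A.4 (Rounding has linear cost).** *There is an integer $1\le M\le C/\kappa$ and a Borel map $\beta:E\to\mathcal B_M\cup\{0,\pi\}$ with the following property. Let $q(a)\le M$ be the least positive integer such that $q(a)\beta(a)\in\pi\mathbb Z$, and put*
$$
r(a)=q(a)\,\|G-F\circ R_{a,\beta(a)}\|_a .
$$
*Then*
$$
\int_Er^2\,d\sigma\le C\kappa^{-5}D^2. \tag{9}
$$
*If $F$ is even, $\beta$ can be chosen to avoid the value $\pi$.*

*Proof.* The Jackson kernel $J$ is a nonnegative trigonometric polynomial of degree at most $2M$ and mean $1$. Convolution with $J$ changes a $1$-Lipschitz function by at most $C/M$. Choose $M\le C/\kappa$ so that this error is at most $\kappa/8$.

Let $a\in E$. The function $J*\psi$ has oscillation at least $\kappa/2$ on $\Gamma_a$. The Fourier coefficients of $J$ have modulus at most $1$, and $\psi$ has only even modes. Therefore
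$$
\frac\kappa2\le2\sum_{0<|n|\le M}|\widehat\psi_a(2n)| .
$$
It follows that there is a least $n=n(a)\in\{1,\dots,M\}$ with
$$
|\widehat\psi_a(2n)|\ge\frac{\kappa}{8M}\ge c\kappa^2. \tag{10}
$$

Put $h=\tilde\psi-\psi$ and $\rho(a)^2=\sum_{|j|\le M}|\widehat h_a(2j)|^2$. Rotation preserves the mean over a circle, so Lemma A.3(1) gives $|\widehat h_a(0)|\le d(a)$ for *every* $a\in\mathbb S^2$. Lemma A.1 then yields
$$
\int\rho^2\,d\sigma\le C\kappa^{-1}D^2. \tag{11}
$$

Return to $a\in E$, and write $\alpha=\alpha(a)$. Take the coefficient of order $2n$ in the identity
$$
\psi\circ R_{a,\alpha}-\psi=h-(\tilde\psi-\psi\circ R_{a,\alpha}).
$$
This gives
$$
|e^{2in\alpha}-1|\,|\widehat\psi_a(2n)|\le\rho(a)+d(a).
$$
Let $\beta=\beta(a)$ be the multiple of $\pi/n$ nearest to $\alpha$, taking the smaller one in case of a tie. Then $|e^{2in\alpha}-1|\ge n|\alpha-\beta|$. By (10),
$$
n|\alpha-\beta|\le C\kappa^{-2}\big(\rho(a)+d(a)\big).
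$$
Since $F$ is $1$-Lipschitz and $q(a)\le n$,
$$
r(a)\le n\,d(a)+n|\alpha-\beta|\le C\kappa^{-2}\big(\rho(a)+d(a)\big).
$$
Together with (11), this proves (9). If $F$ is even, replacing $\beta=\pi$ by $\beta=0$ leaves $r$ unchanged. ∎

We fix $M$, $\beta$, $q$ and $r$ as in this proposition.

### A.5 Bounding the exceptional views

Let
$$
X=\{a\in E:\ \beta(a)\ne0\},\qquad \tau=\kappa^{-16}D .
$$

**Proposition A.5 (Few rounded angles are nonzero).** $\sigma(X)\le C\tau^{2/9}$.

*Proof.* We may assume that $\tau\le1$.

**Step 1: half turns.** If $\beta(a)=\pi$, then $F$ is not even, and (8) gives $r(a)\ge\|\tilde\omega+\omega\|_a\ge c\kappa^{3/2}$. By (9), these views have measure at most $C\kappa^{-8}D^2\le C\tau^{2/9}$. It remains to bound the measure of
$$
X'=\{a\in E:\ \beta(a)\in\mathcal B_M\}.
$$

**Step 2: thin level sets.** Fix $0<\eta\le\kappa/8$. For $j\in\mathbb Z$, define
$$
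V_j=\{j\eta\le\psi<(j+1)\eta\},\qquad \tilde V_j=\{(j-1)\eta\le\tilde\psi<(j+2)\eta\},
$$
and put $\mu_j=\sigma(V_j)+\sigma(\tilde V_j)$. Then $\sum_j\mu_j=4$. Call $j$ *light* if $\mu_j\le16\eta/\kappa$. At most $\kappa/(4\eta)$ indices are not light.

For $a\in E$, the range of $\psi$ on $\Gamma_a$ contains at least $3\kappa/(4\eta)-2\ge\kappa/(2\eta)$ of the intervals $[j\eta,(j+1)\eta]$. At least $\kappa/(4\eta)$ of the corresponding indices are light. For each of them, $V_j\cap\Gamma_a$ has length at least $\eta$, because $\psi$ is $1$-Lipschitz. The light sets $V_j$ therefore cover a fraction at least $\kappa/(8\pi)$ of $\Gamma_a$.

**Step 3: counting matched pairs.** Let $a\in X'$ and $u\in\Gamma_a$, and suppose that $R_{a,\beta(a)}u\in V_j$. Then either $u\in\tilde V_j$, or
$$
|\tilde\psi(u)-\psi(R_{a,\beta(a)}u)|>\eta .
$$
By Lemma A.3(1) and Chebyshev's inequality, the second alternative holds on a fraction at most $r(a)^2/\eta^2$ of $\Gamma_a$. Integrating over $X'$ gives
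$$
\frac{\kappa}{8\pi}\,\sigma(X')\le\eta^{-2}\int_Er^2\,d\sigma+\sum_{j\text{ light}}\Lambda_M\big(\mathbf 1_{\tilde V_j},\mathbf 1_{V_j}\big).
$$
By Lemma A.2, the last sum is at most
$$
CM^2\sum_{j\text{ light}}\mu_j^{5/4}\le C\kappa^{-2}(\eta/\kappa)^{1/4}.
$$
Using (9), we obtain
$$
\sigma(X')\le C\kappa^{-6}\eta^{-2}D^2+C\kappa^{-13/4}\eta^{1/4}.
$$
If $D>0$, take $\eta=\kappa^{13}\tau^{8/9}/8$. Both terms are then at most $C\tau^{2/9}$. If $D=0$, let $\eta\to0$. ∎

Put $\phi=G-F$. For $a\in E\setminus X$ we have $\|\phi\|_a=r(a)$. Lemma A.3(3), (9) and Proposition A.5 now give the preliminary bound
$$
\|\phi\|^2\le C\kappa^{-6}D^2+C\kappa^{-1}\tau^{2/9}\|\phi\|_\infty^2. \tag{12}
$$

### A.6 Proof of Theorem 3.1

Assume that $D\le t^{9/2}\kappa^{79}$, where $t\in(0,1)$ is a small absolute constant. Then $\tau^{2/9}\le t\kappa^{14}$, and so
$$
\sigma(X)\le Ct\kappa^{14}. \tag{13}
$$

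**Step 1: a uniform bound on $\phi$.** Since $\|\phi\|_\infty\le2$, (12) gives $\|\phi\|^2\le Ct\kappa^{13}$. The function $\phi$ is $2$-Lipschitz, so $|\phi|\ge\|\phi\|_\infty/2$ on a cap of radius $\|\phi\|_\infty/4$. Hence $\|\phi\|_\infty^4\le C\|\phi\|^2$, and
$$
\|\phi\|_\infty\le Ct^{1/4}\kappa^{13/4}. \tag{14}
$$

**Step 2: telescoping.** Fix $a\in E$, and write $R=R_{a,\beta(a)}$ and $q=q(a)$. Compose the identity
$$
\phi=(G-F\circ R)+(F\circ R-F)
$$
with $R^j$, and sum over $0\le j<q$. The last terms telescope, which gives
$$
\Big\|\sum_{j=0}^{q-1}\phi\circ R^j-(F\circ R^q-F)\Big\|_a\le r(a). \tag{15}
$$
We claim that
$$
\|\phi\|_a^2\le r(a)^2+2\sum_{j=1}^{q-1}\big\langle|\phi|,\,|\phi|\circ R^j\big\rangle_a. \tag{16}
$$
On $\Gamma_a$, the map $R^q$ is either the identity or the antipodal map.

Suppose first that $R^q$ is the identity, or that $F$ is even. Then $F\circ R^q=F$ on $\Gamma_a$. Pairing the sum in (15) with $\phi$ gives
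$$
\|\phi\|_a^2\le r(a)\|\phi\|_a+\sum_{j=1}^{q-1}\big\langle|\phi|,\,|\phi|\circ R^j\big\rangle_a .
$$
This implies (16), since $2r(a)\|\phi\|_a\le r(a)^2+\|\phi\|_a^2$.

In the remaining case, $F$ is not even and $F\circ R^q-F=-2F_o$ on $\Gamma_a$. By (15), (8) and (14),
$$
r(a)\ge2\|\omega\|_a-M\|\phi\|_\infty\ge c\kappa^{3/2}-Ct^{1/4}\kappa^{9/4}.
$$
For small $t$, the right side exceeds the bound (14) on $\|\phi\|_\infty$. Thus $r(a)\ge\|\phi\|_a$, and (16) holds again.

**Step 3: absorbing the exceptional views.** The sum in (16) is empty unless $a\in X$. Integrating over $E$ and using Lemma A.3(3), we get
$$
\frac{\kappa}{2\pi}\|\phi\|^2\le C\kappa^{-5}D^2+2\mathcal E, \tag{17}
$$
where
$$
\mathcal E=\int_X\sum_{j=1}^{q(a)-1}\big\langle|\phi|,\,|\phi|\circ R_{a,j\beta(a)}\big\rangle_a\,d\sigma(a).
$$
For each $a$, the angles $j\beta(a)$ with $1\le j<q(a)$ are distinct elements of $\mathcal B_M$. We regard $\mathcal E$ as an integral over triples $(a,j,u)$, whose total mass is at most $M\sigma(X)$. Hölder's inequality with exponents $5$ and $5/4$, followed by Lemma A.2, gives
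$$
\mathcal E\le\big(M\sigma(X)\big)^{1/5}\,\Lambda_M\big(|\phi|^{5/4},|\phi|^{5/4}\big)^{4/5}\le CM^{9/5}\sigma(X)^{1/5}\|\phi\|^2 .
$$
By (13), $\mathcal E\le Ct^{1/5}\kappa\|\phi\|^2$. For small $t$, this term is absorbed into the left side of (17). We conclude that
$$
\Delta\le\|\phi\|\le C\kappa^{-3}D .
$$
This is the second assertion of the theorem, with $c=t^{9/2}$. If instead $D>c\kappa^{79}$, then $\Delta\le2\le2c^{-1}\kappa^{-79}D$. Since $\kappa\le1$, the first assertion follows. ∎

### A.7 Proof of Theorem 3.2

By orthogonality,
$$
\Delta^2=\|G_e-F_e\|^2+\min_\pm\|\pm G_o-F_o\|^2 .
$$

**Even parts.** The function $h=G_e-F_e$ satisfies $|\widehat h_a(0)|\le d(a)$. It is $2$-Lipschitz, so $\sum_n(2n)^2|\widehat h_a(2n)|^2\le4$. For every integer $N\ge1$, Lemma A.1 therefore gives
$$
\|h\|^2\le CND^2+N^{-2}.
$$
Take $N=\lceil D^{-2/3}\rceil$, or let $N\to\infty$ if $D=0$. Since $D\le2$, this yields $\|h\|\le CD^{2/3}$.

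If $F$ is even, then $\|G_o\|_a\le d(a)$ for every $a$, so $\|G_o\|\le D$. This proves the second assertion.

**Odd parts.** The pair $F_o,G_o$ is admissible, and its residual is at most $D$. The quantities in (4) are symmetric in the two maps, so we may assume that $\kappa_o:=\|F_o\|_\infty\ge\|G_o\|_\infty$.

If $\kappa_o\le D^{1/21}$, then $\|G_o-F_o\|\le2D^{1/21}$. Otherwise $D<\kappa_o^{21}\le1$. We then apply (12) to the pair $F_o,G_o$, for which $\kappa=\kappa_o$ and $\|\phi\|_\infty\le2\kappa_o$. This gives
$$
\min_\pm\|\pm G_o-F_o\|^2\le C\kappa_o^{-6}D^2+C\kappa_o^{-23/9}D^{2/9}\le CD^{12/7}+CD^{19/189}\le CD^{2/21}. \qquad ∎
$$

## Appendix B. Proof of Theorems 4.1 and 4.2

### B.1 Localized plane waves

Fix a smooth radial probability density $\chi$ supported in $\{|x|\le1/2\}$. Constants in this appendix may depend on $\chi$. For $k\ge1$, $v\in\mathbb S^2$ and $\varphi\in\mathbb R$, define the *wave*
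$$
w_{v,\varphi}(x)=-k^{-2}\,\nabla^2\big[\chi(x)\cos(k\langle v,x\rangle-\varphi)\big],
$$
where $\nabla^2$ is the Laplacian. Waves are uniformly bounded, and their mass and first moments vanish. The negative of a wave is a wave.

Let $U$ be the uniform density on the unit ball. Fix $\varepsilon>0$ so that $3\varepsilon|w|\le U/2$ for every wave $w$. A *wave volume* is $U$ plus $\varepsilon$ times a sum of at most three waves of frequency $k$. It is a centered probability density lying between $U/2$ and $3U/2$.

**Lemma B.1 (Visibility of a wave).** *Let $Z$ and $Y$ be wave volumes.*

1. *If $Z-Y=\lambda w_{v,\varphi}$ with $|\lambda|\le2\varepsilon$, then for every $a$ and $N$,*
$$
d_{SW_2}^2(\Pi_aZ,\Pi_aY)\le C_Nk^{-3}\big(1+k|\langle a,v\rangle|\big)^{-N}.
$$
2. *Suppose that $Z-Y=\sum_j\lambda_jw_{v_j,\varphi_j}$ has at most six terms, with all $|\lambda_j|\le2\varepsilon$ and $|\lambda_1|\ge\varepsilon$. Suppose also that $|v_1\pm v_j|\ge\gamma>0$ for $j\ge2$. Then $d_{SW_2}(Z,Y)\ge ck^{-2}$ for $k\ge k_0(\gamma)$.*

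*Proof.* For part 1, both $P_uZ$ and $P_uY$ have density at least $1/4$ on $[-1/2,1/2]$, and their cumulative distribution functions agree outside this interval. Their quantile functions therefore differ by at most four times the uniform distance between the distribution functions. The difference of the distribution functions is $-\lambda k^{-2}p'(t)$, where
$$
p(t)=\int_{u^\perp}\chi(tu+y)\cos\big(kt\langle u,v\rangle+k\langle v,y\rangle-\varphi\big)\,dy .
$$
Differentiation in $t$ costs at most a factor $Ck$. The gradient of the phase in $y$ has length $k|u\times v|$. Repeated integration by parts in $y$ gives
$$
d_{W_2}^2(P_uZ,P_uY)\le C_Nk^{-2}\big(1+k|u\times v|\big)^{-N-2}.
$$
For a suitable arc length parameter $\theta$ on $\Gamma_a$,
$$
|u\times v|^2=\sin^2\theta+\langle a,v\rangle^2\cos^2\theta\ge\max\{\sin^2\theta,\ \langle a,v\rangle^2\}.
$$
Part 1 follows, since $\int_0^{2\pi}(1+k|\sin\theta|)^{-2}\,d\theta\le C/k$.

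For part 2, write $\widehat h(\xi)=\int h(x)e^{-i\langle\xi,x\rangle}dx$. Then
$$
\widehat{w_{v,\varphi}}(ku)=\tfrac12e^{-i\varphi}\,\widehat\chi\big(k(u-v)\big)+\tfrac12e^{i\varphi}\,\widehat\chi\big(k(u+v)\big).
$$
On the cap $|u-v_1|\le1/k$ we have $\widehat\chi(k(u-v_1))\ge\cos(1/2)$. All other terms of $\widehat Z(ku)-\widehat Y(ku)$ tend to zero on this cap, at a rate that depends only on $\gamma$. Thus $|\widehat Z(ku)-\widehat Y(ku)|\ge\varepsilon/4$ there for large $k$.

The function $t\mapsto e^{-ikt}$ is $k$-Lipschitz, so $d_{W_2}(P_uZ,P_uY)\ge\varepsilon/(4k)$ on the cap. The cap has measure $1/(4k^2)$, and part 2 follows. ∎

### B.2 Proof of Theorem 4.1

Let $w_j=w_{e_j,\pi/2}$ for $j=1,2$. These waves are odd. Put
$$
Z_k=U+\varepsilon(w_1+w_2),\qquad Y_k=U+\varepsilon(w_1-w_2).
$$
Then $Z_k-Y_k=2\varepsilon w_2$ and $Z_k-\check Y_k=2\varepsilon w_1$. All three volumes are centered, so Lemma B.1(2) gives $\Delta\ge ck^{-2}$.

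In each view, use the better of the angles $0$ and $\pi$. Lemma B.1(1) with $N=3$ gives
$$
D^2\le Ck^{-3}\int_{\mathbb S^2}\big(1+k\max\{|a_1|,|a_2|\}\big)^{-3}\,d\sigma(a)\le Ck^{-5}. \qquad ∎
$$

### B.3 Proof of Theorem 4.2

Choose unit vectors $v_1^\pm,v_2^\pm,v_3^\pm$ with $\langle v_i^\pm,v_j^\pm\rangle=\pm1/3$ for $i\ne j$. They exist because both Gram matrices have least eigenvalue at least $1/3$. This eigenvalue bound also shows that
$$
\max_j|\langle a,v_j^\pm\rangle|\ge\tfrac13\qquad\text{for every }a\in\mathbb S^2. \tag{18}
$$
For $I\subset\{1,2,3\}$, put
$$
Z_I^\pm=U+\varepsilon\sum_{j\in I}w_{v_j^\pm,0}.
$$
The volumes $Z_k^\pm$ of the theorem are those with $I=\{1,2,3\}$.

**Step 1: the volumes are far from congruent.** The product $\langle v_1,v_2\rangle\langle v_2,v_3\rangle\langle v_3,v_1\rangle$ is invariant under orthogonal maps, permutations, and sign changes of the vectors. It equals $1/27$ for one triple and $-1/27$ for the other. Hence no orthogonal map carries one set of three axes onto the other.

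By compactness of $O(3)$, there is $\gamma>0$ such that every $Q\in O(3)$ admits an index $i$ with $|v_i^+\pm Qv_j^-|\ge\gamma$ for all $j$. Lemma B.1(2) gives $d_{SW_2}(Z_k^+,QZ_k^-)\ge ck^{-2}$, uniformly in $Q$. By (3), a translation cannot reduce this distance.

**Step 2: the image laws are close.** Let $\Theta$ be a real function on images that is $1$-Lipschitz for $d_{SW_2}$, and put
$$
\Theta_I^\pm=\int_{SO(3)}\Theta\big(\Pi_{e_3}QZ_I^\pm\big)\,dQ .
$$
A rotation carries $(v_i^+,v_j^+)$ to $(v_i^-,-v_j^-)$, and $w_{-v,0}=w_{v,0}$. Thus $Z_I^-$ is a rotation of $Z_I^+$ whenever $|I|\le2$. For these sets, $\Theta_I^+=\Theta_I^-$.

Now fix a sign and a rotation $Q$. Choose $j$ by applying (18) to $a=Q^{-1}e_3$. Pair each set $I$ not containing $j$ with $I\cup\{j\}$. Lemma B.1(1) gives, for every $N$,
$$
\Big|\sum_{I\subset\{1,2,3\}}(-1)^{|I|}\,\Theta\big(\Pi_{e_3}QZ_I^\pm\big)\Big|\le C_Nk^{-N}. \tag{19}
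$$
Integrate the alternating sum over $Q$, and subtract the results for the two signs. All terms with $|I|\le2$ cancel, leaving
$$
\big|\Theta_{\{1,2,3\}}^+-\Theta_{\{1,2,3\}}^-\big|\le C_Nk^{-N}.
$$
By Kantorovich–Rubinstein duality, the same bound holds for the 1-Wasserstein distance between the two image laws. The ground metric is bounded by $2$, so $\mathcal M(Z_k^+,Z_k^-)^2\le2C_Nk^{-N}$. Since $N$ is arbitrary, the theorem follows. ∎

**Remark (Exact ambiguity without compact support).** Let $\chi$ instead be a radial Schwartz probability density whose Fourier transform is supported in the unit ball. For $k>3$, the functions
$$
Z_I^\pm(x)=\chi(x)\Big(1+\tfrac13\sum_{j\in I}\cos\big(k\langle v_j^\pm,x\rangle\big)\Big)
$$
are centered probability densities. By (18) and the Fourier slice theorem, one of the three cosine terms projects to zero in every view. The sum in (19) then vanishes for every bounded measurable $\Theta$, so the two full densities have exactly the same image law.

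For large $k$ they are not congruent. Indeed, with $Q$ and $i$ as in Step 1, the Fourier transform of $Z^+_{\{1,2,3\}}$ at $kv_i^+$ is $1/6$, while that of $QZ^-_{\{1,2,3\}}$ is $0$. Compact support in [13] therefore cannot be replaced by rapid decay.
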